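# A Short Proof That Targeted Influence Maximization Is NP-Hard With One More Target Than Seeds

Claude

*Autonomous unpublished manuscript*

In Multidimensional Selection based Targeted Influence Maximization (MSTIM), a query selects target nodes in a network, and at most $k$ seeds are chosen to activate as many targets as possible in expectation under the independent cascade model. Jing and Liu stated that MSTIM remains NP-hard with exactly $k+1$ targets. This paper gives a simpler proof. All targets are made identical, so that one formula gives the value of every seed set and no exchange argument is needed. The only external result used is the NP-hardness of Vertex Cover. The paper also gives a direct proof of their $1-1/e-\epsilon$ guarantee for reverse influence sampling, for a sufficiently large number of independent samples fixed in advance.

**Keywords: targeted influence maximization, independent cascade, NP-hardness, vertex cover, sampling**

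## 1 INTRODUCTION

Influence maximization asks which $k$ users of a network should receive a message so that it spreads as widely as possible. Often only part of the network matters. Jing and Liu [1] specify that part by a query on node attributes, and call the resulting problem MSTIM.

With at most $k$ targets, one simply seeds them all. The main complexity theorem of [1] says that a single further target makes the problem NP-hard. The obstacle to proving this is that targets are themselves attractive seeds.

**Example 1.** Take three targets, three intermediaries and $k=2$. Node $a$ surely activates two intermediaries, and node $b$ surely activates the third. Each active intermediary activates each target with probability $1-q$. The seeds $a,b$ miss $3q^3$ targets in expectation, while $a$ together with a target misses $2q^2$. Seeding the target is the better of these choices when $q=3/4$, and the worse when $q=1/4$.

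The example suggests the proof. Seeding targets improves the leading coefficient by a factor of at most $k+1$, while each further active intermediary gains a factor of $1/q$. When $q=1/(k+2)$, one intermediary therefore outweighs all possible target seeds. The contributions are the following.

1. A short proof of the hardness theorem [1, Theorem 1] at full strength. The same construction also works with all probabilities in $\{1/2,1\}$.
2. A self-contained proof of the sampling guarantee [1, Theorem 4], for independent samples whose number is fixed in advance. It uses one exponential moment in place of uniform two-sided estimates.

**Section 2** discusses earlier work and **section 3** fixes the definitions. **Section 4** proves hardness, **section 5** treats sampling independently of it, and **section 6** concludes.

## 2 RELATED WORK

Kempe, Kleinberg and Tardos [2] proved that influence maximization under independent cascade is NP-hard, by letting set nodes activate their elements. The first two layers of our network are their construction, specialized to Vertex Cover. Attaching a third layer to the element nodes is also a known device, used for other diffusion rules and objectives in [2,3]. Guo et al. [4] study influence on a single target. Bulteau et al. [5] analyze the complexity of a related problem in which activated non-targets are penalized.

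The closest work is [1], which contains the only earlier argument known to us for the case of $k+1$ targets. The use of target edges with probability close to 1 comes from there. That reduction has two kinds of targets, attached to different layers, and its analysis compares mixed seed sets through exchanges and a chain of inequalities. Its final equivalence also needs correction, as Remark 2 shows. The simplification here is to use one kind of target, which lets a single formula replace the comparisons.

Reverse influence sampling is due to Borgs et al. [6]. The sampling theorem of [1] refers for its analysis to Tang, Xiao and Shi [7], who estimate every seed set with two Chernoff bounds. Uniform estimates are also used in the recent work of Zhang [8]. Tang, Shi and Xiao [9] obtain sharper constants by treating one optimal set and the bad sets separately. We borrow their restriction to bad sets, but bound a single difference, as is customary for excess losses in learning theory [10]. The greedy step is the classical argument of [11]. No improvement on the best known sample size is claimed.

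## 3 PRELIMINARY

### 3.1 Classical Influence Maximization

A network is a directed graph $G=(V,E)$ with a rational probability $p_{uv}$, written in binary, on each edge. In the independent cascade model, the nodes of a seed set $S$ start active. Each newly active node $u$ gets one attempt to activate each inactive out-neighbour $v$, and succeeds independently with probability $p_{uv}$. Let $I_S$ be the final active set, which includes $S$.

The outcomes of all attempts can be drawn in advance. Call an edge *live* if its attempt would succeed. Then $I_S$ is the set of nodes reachable from $S$ along live edges.

### 3.2 Multidimensional Selection

Every node has a value for each attribute in a list $A$. A selection query $Q$ is a conjunction of conditions, each restricting one attribute to a set or a range. Its dimension is the number of conditions. The nodes satisfying it form the target set $T=Q(V)$.

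Any set $T$ can be selected in any positive dimension: give each attribute the value 1 on $T$ and 2 elsewhere, and require each to equal 1. In particular, the dimension may be 1, or may equal the budget $k$ as in the notation of [1].

### 3.3 Multidimensional Selection Based Targeted Influence Maximization

**Definition 1** (MSTIM, [1]). The input is a network $G=(V,E,A)$, a query $Q$ and a budget $k$. The task is to find $S\subseteq V$ with $|S|\le k$ maximizing
$$\sigma(S)=\mathbb E\,|I_S\cap T|,\qquad T=Q(V).$$

We write $OPT$ for the maximum. The *loss* $L(S)=|T|-\sigma(S)$ is the expected number of targets missed.

## 4 THE COMPUTATIONAL COMPLEXITY OF MSTIM

Vertex Cover is the following NP-complete problem [12]: given an undirected graph $H=(U,D)$ and an integer $1\le k\le |U|$, decide whether some set of at most $k$ vertices contains an endpoint of every edge.

**Theorem 1.** MSTIM is NP-hard even when $|Q(V)|=k+1$.

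**Proof.** Given $(H,k)$, put $m=|D|$ and $q=1/(k+2)$. The network has node set $U\cup D\cup T$, where $T$ consists of $k+1$ new nodes, selected by $Q$ as in section 3.2. Each $u\in U$ points to its incident edges $d\in D$ with probability 1. Each $d\in D$ points to every target with probability $1-q$.

For any seed set $S$ with $|S|\le k$, let $c(S)$ count the members of $D$ that lie in $S$ or have an endpoint in $S$. Exactly these members of $D$ become active. An unseeded target is missed precisely when its $c(S)$ edges from them all fail, so
$$L(S)=|T\setminus S|\cdot q^{c(S)},\qquad 1\le |T\setminus S|\le k+1. \tag{1}$$
Thus $c(S)=m$ gives $L(S)\le (k+1)q^m$, while $c(S)<m$ gives $L(S)\ge q^{m-1}=(k+2)q^m$.

A seed set with $c(S)=m$ exists if and only if $H$ has a vertex cover of size at most $k$. Indeed, such a cover is such a seed set. Conversely, dropping the targets from $S$ and replacing each member of $S\cap D$ by one of its endpoints gives a cover. Hence
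$$H\text{ has a vertex cover of size at most }k\iff OPT\ge (k+1)(1-q^m). \tag{2}$$
The network and the threshold are computable in polynomial time. By (1), so is the value of any given seed set, and finding an optimal one therefore decides Vertex Cover. ∎

The proof is complete. The first remark below strengthens the theorem, and the second compares it with the original argument.

**Remark 1** (Fixed probabilities). Equivalence (2) also holds with $q=1/2$. The forward direction is unchanged. Suppose that $H$ has no cover of size at most $k$, and let $S$ contain $j$ targets. Its other seeds, converted to vertices as above, form a cover once we add an endpoint of each of the $m-c(S)$ remaining edges. So $(k-j)+m-c(S)\ge k+1$, that is, $c(S)\le m-j-1$. Since $0\le j\le k$, equation (1) gives
$$L(S)\ge (k+1-j)\,2^{j+1}q^m\ge 2(k+1-j)(j+1)\,q^m\ge 2(k+1)q^m .$$
Thus Theorem 1 holds on three-layer acyclic networks with probabilities in $\{1/2,1\}$.

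**Remark 2** (The original reduction). The text of [1] starts from Set Cover on $n$ elements. It joins the set nodes to targets $w_1,\dots,w_k$ and the element nodes to a target $w_0$, all with probability $1-q$, where $0<q<1/k$. It asserts that a cover by $k$ sets exists exactly when some seed set has loss at most $kq^n+q^k$.

For $k=2$ and $n\ge3$, this threshold is below $2q^2$, and no seed set attains it. Two set nodes lose at least $2q^2$, the pair $\{w_1,w_2\}$ loses 1, and every other choice loses at least $q>2q^2$ on $w_1$ or $w_2$.

Equations 1 and 2 of [1] suggest that the two attachments were meant to be interchanged. On that reading, the sets $\{1,2,3\},\{4\},\{5\}$ admit no cover by two sets, yet seeding the first set and $w_0$ loses only $2q^3<q^2$. The asserted equivalence fails on both readings, although the theorem is true, as proved above.

## 5 THE BASIC SAMPLING ALGORITHM FOR MSTIM

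### 5.1 Reverse Influence Sampling

**Definition 2** (Random RR set, [1,6,7]). Let $T\ne\varnothing$. Draw the live edges and, independently, a uniform target $t\in T$. The random reverse reachable (RR) set $R$ consists of the nodes that reach $t$ along live edges, including $t$ itself.

A set $S$ meets $R$ exactly when $t\in I_S$. Averaging over $t$ and the live edges gives the identity of [1, Theorem 3]:
$$\Pr[R\cap S\ne\varnothing]=\sigma(S)/|T|. \tag{3}$$

### 5.2 RIS Based Algorithm for MSTIM

**Algorithm 1** (RIS-MSTIM, [1]). Draw $\theta$ independent random RR sets. Starting from the empty seed set, repeat $k$ times: add a new node lying in the largest number of samples not yet met. Return the $k$ chosen nodes.

**Theorem 2.** Let $T\neq\varnothing$, $1\le k\le|V|$ and $0<\epsilon,\delta<1$. Fix an integer
$$\theta\ \ge\ 8\,|T|\cdot\frac{\ln\frac1\delta+\ln\binom{|V|}{k}}{OPT\cdot\epsilon^2}.$$
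With probability at least $1-\delta$, Algorithm 1 returns a set of value at least $(1-1/e-\epsilon)\,OPT$.

This implies [1, Theorem 4], whose hypothesis has $8+2\epsilon$ in place of 8 and an additional $\ln 2$ in the numerator.

**Proof.** Put $\alpha=1-1/e$ and $\mu=OPT/|T|$, and fix an optimal set $O$. Let $N(S)$ count the samples that meet $S$.

If $S$ is the current set in some round, at least $N(O)-N(S)$ samples meet $O$ but not $S$. As $|O|\le k$, the next node gains at least $(N(O)-N(S))/k$. After $k$ rounds the gap is at most $(1-1/k)^kN(O)\le N(O)/e$. So the output always satisfies
$$N(S)-\alpha N(O)\ge0. \tag{4}$$

Now fix a *bad* set $S$, meaning that $|S|=k$ and $\sigma(S)<(\alpha-\epsilon)OPT$. For one sample, let $X$ and $Y$ indicate that it meets $S$ and $O$ respectively, and put $Z=X-\alpha Y$. Then $|Z|\le1$, and (3) gives
$$\mathbb E Z\le-\epsilon\mu,\qquad \mathbb E Z^2\le\mathbb E[X+Y]\le2\mu.$$
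Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\,e^{\epsilon Z/4}\le1-\frac{\epsilon^2\mu}{4}+\frac{\epsilon^2\mu}{8}\le e^{-\epsilon^2\mu/8}.$$
The left side of (4) is a sum of $\theta$ independent copies of $Z$. By Markov's inequality, $S$ satisfies (4) with probability at most
$$\left(\mathbb E\,e^{\epsilon Z/4}\right)^\theta\le e^{-\theta\epsilon^2\mu/8}\le\delta\Big/\binom{|V|}{k}.$$
There are at most $\binom{|V|}{k}$ bad sets. With probability at least $1-\delta$ none of them satisfies (4), and then the output is not bad. ∎

## 6 CONCLUSION

When the $k+1$ targets are identical, the loss of every seed set in the reduction is $|T\setminus S|\,q^{c(S)}$. Taking $q=1/(k+2)$ makes the exponent decisive, and the NP-hardness of MSTIM with $k+1$ targets follows directly from Vertex Cover. For a fixed number of independent samples, the sampling guarantee follows by showing that bad sets are unlikely to satisfy the one inequality that every greedy output satisfies.

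## REFERENCES

1. Jing D, Liu T. Efficient Targeted Influence Maximization Based on Multidimensional Selection in Social Networks. *Front Phys* (2021) 9:768181. doi:10.3389/fphy.2021.768181
2. Kempe D, Kleinberg J, Tardos É. Maximizing the Spread of Influence through a Social Network. In: KDD '03 (2003). p. 137–46.
3. Shan X, Chen W, Li Q, Sun X, Zhang J. Cumulative Activation in Social Networks. arXiv:1605.04635 (2016).
4. Guo J, Zhang P, Zhou C, Cao Y, Guo L. Personalized Influence Maximization on Social Networks. In: CIKM '13 (2013). p. 199–208.
5. Bulteau L, Fafianie S, Froese V, Niedermeier R, Talmon N. The Complexity of Finding Effectors. In: TAMC '15 (2015). p. 224–35. arXiv:1411.7838
6. Borgs C, Brautbar M, Chayes J, Lucier B. Maximizing Social Influence in Nearly Optimal Time. In: SODA '14 (2014). p. 946–57.
7. Tang Y, Xiao X, Shi Y. Influence Maximization: Near-Optimal Time Complexity Meets Practical Efficiency. In: SIGMOD '14 (2014). p. 75–86. arXiv:1404.0900
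8. Zhang Z. Budget-Independent Influence Maximization in Nearly Linear Time. arXiv:2609.23604 (2026).
9. Tang Y, Shi Y, Xiao X. Influence Maximization in Near-Linear Time: A Martingale Approach. In: SIGMOD '15 (2015). p. 1539–54.
10. Boucheron S, Bousquet O, Lugosi G. Theory of Classification: A Survey of Some Recent Advances. *ESAIM Probab Stat* (2005) 9:323–75.
11. Nemhauser GL, Wolsey LA, Fisher ML. An Analysis of Approximations for Maximizing Submodular Set Functions I. *Math Program* (1978) 14:265–94.
12. Karp RM. Reducibility among Combinatorial Problems. In: *Complexity of Computer Computations*. New York: Plenum (1972). p. 85–103.
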